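\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{Identifiability of the Age of Information Distribution from
Reception Times in the Multi-Source FCFS M/GI/1 Queueing System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a monitor whose sensor shares a first-come first-served (FCFS)
server with other sensors. The monitor records only when its own packets
are received. It has no timestamps, never sees the other sensors'
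packets, and knows no system parameter. Can it still determine the
stationary distribution of its age of information (AoI)? For the stable
multi-source M/GI/1 queue in which the other sources bring a positive
load, we show that it can, unless all service times are exponential with
a common mean. Outside this case, the joint distribution of four
consecutive inter-reception times determines the AoI distribution. It
also determines the source's own service time distribution and the
aggregate rate and service time distribution of the unseen traffic. In
the exceptional case, the receptions are Poisson and are compatible with
every mean AoI above the mean inter-reception time. For the
non-exceptional systems we also obtain strongly consistent nonparametric
estimators of the AoI distribution and, if service times have finite
second moments, of the mean AoI.
\end{abstract}

\section{Introduction}

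Suppose that several sensors send status updates to their respective
monitors through one shared server. The freshness of what a monitor
displays is commonly measured by the age of information (AoI)
\cite{Kaul12,Yates21}. If the $n$th packet for this monitor is generated
at time $\alpha_n$ and received at time $\beta_n$, and packets are
received in order, the AoI at time $t$ is
\begin{equation}
A_t = t-\alpha_n, \qquad \beta_n \le t < \beta_{n+1}.
\label{eq:A-def}
\end{equation}
To measure $A_t$, the monitor needs $\alpha_n$ on its own clock. This
normally requires timestamps and synchronization, or a return channel.
A simple one-way sensor may offer neither, and the monitor is then left
with the reception times $\beta_n$.

One can instead compute the AoI distribution from a queueing model. For
first-come first-served (FCFS) service of several Poisson sources, early
exact results concerned the mean AoI with a common exponential service
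time distribution \cite{Yates19,Kaul20,Moltafet20}. Inoue and Takine
\cite{InoueTakine} obtained the Laplace-Stieltjes transform (LST) of the
AoI for general source-dependent service times, and Inoue and Mandjes
\cite{InoueMandjes} allowed the tagged source to be a renewal process.
These formulas require the statistics of the competing traffic, which
the monitor does not see.

Hidden traffic has been inferred from delay or workload measurements
\cite{Baccelli09,Ravner19}, and hidden network structure from records
of entries and exits \cite{Glynn}. In the AoI literature, Inoue,
Mandjes, and Ravner \cite{IMR} estimate an unknown background rate in
the multi-source M/GI/1 queue from exact timestamps, with the service
time distribution known. In all of these works, the observer has
information about the input side or the state of the system.

Inference from the output alone is a classical subject when there is one
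class of customers and every departure is observed
\cite{Kovalenko65,Ross70,Daley76}; see \cite{Kalashnikov86} for the
stability of such inverse problems. Burke's theorem \cite{Burke56} is
the basic obstruction there, and Finch \cite{Finch59} showed that an
M/GI/1 queue with Poisson output is an M/M/1 queue. Our monitor observes
only one class. A gap between its receptions consists of its own service
time, idle time, and the service of an unknown number of foreign packets
with a second unknown distribution. Stanford and Fischer
\cite{Stanford89} derived the distribution of one such gap. To our
knowledge, it has not been asked whether the gaps determine the AoI or
the unseen traffic.

This paper answers the question for every stable multi-source FCFS
M/GI/1 queue in which the other sources bring a positive load. Unless
all service times are exponential with a common mean, the joint
distribution of four consecutive gaps determines every parameter in the
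formula of \cite{InoueTakine} (Theorem \ref{thm:main}). Thus, among
these systems, the multi-source M/M/1 queue is the only one whose AoI
distribution is hidden from the monitor. We assume no density, and no
moment beyond the means required for stability. At each non-exceptional
system the AoI distribution is a continuous function of the four-gap
distribution (Theorem \ref{thm:cont}), which gives a consistent
estimator (Corollary \ref{cor:est}). The distribution of a single gap is
not sufficient in general (Remark \ref{rem:one}).

Our analysis rests on a feature of the double transform used in
\cite{InoueTakine}: the conditional LST of the next gap depends on the
unobserved delay through a single exponential function. Two consecutive
gaps therefore satisfy a linear identity whose coefficients do not
involve the delay. The monitor can learn these coefficients by
correlating with the two preceding gaps, a device familiar from
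instrumental variables and from spectral methods for hidden Markov
models \cite{Hsu12}. The main work is to show that the resulting
equations degenerate only in Burke's case.

Section \ref{sec:model} specifies the model and the observations.
Section \ref{sec:analysis} establishes the identification and estimation
results, and Section \ref{sec:conclusion} gives concluding remarks.

\section{Model}\label{sec:model}

We write $F_Y$ for the distribution function of a non-negative random
variable $Y$, and $f_Y^*(s)=\E[e^{-sY}]$ for its LST.

Independent Poisson sources $0,1,\ldots,K-1$ feed an FCFS single-server
queue with an infinite buffer. Service times are independent of each
other and of the arrivals, with a distribution that may depend on the
source. Source $0$ has rate $\lambda>0$ and generic service time
$H\ge0$. The other sources are merged into one stream with rate
$\lambda^+\ge0$ and generic service time $H^+$. Their packets of zero
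service time have no effect on source $0$ and are discarded, so that
$H^+>0$. A \emph{system} is a quadruple
\[
M=(\lambda,F_H,\lambda^+,F_{H^+})
\quad\text{such that}\quad
\rho+\rho^+<1,
\]
where $\rho=\lambda\E[H]$ and $\rho^+=\lambda^+\E[H^+]$. Let $\cM$ be
the set of all systems. It includes the single-source systems, for which
$\lambda^+=0$ and $F_{H^+}$ is immaterial. We say that a system with
$\lambda^+>0$ is \emph{of Burke type} if $H$ and $H^+$ are exponential
with the same mean.

For the $n$th packet of source $0$, let $H_n$ be its service time, and
put
\[
G_n=\alpha_n-\alpha_{n-1},\qquad
D_n=\beta_n-\alpha_n,\qquad
T_n=\beta_n-\beta_{n-1}=G_n+D_n-D_{n-1}.
\]
We take $(G_n,D_n)_{n\in\mathbb{Z}}$ in its stationary version, which is
ergodic and has $\E[T_n]=1/\lambda$. Subscripts are omitted for generic
copies, and $A$ denotes the time-stationary AoI (\ref{eq:A-def}). The
monitor observes only the \emph{gaps} $T_n$, including any that are
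zero. We define
\[
P_M := \text{the distribution of } (T_{-1},T_0,T_1,T_2)
\text{ in system } M.
\]

Two elementary facts will be used repeatedly. First, $D_n$ is the
workload just after time $\alpha_n$, and under FCFS the history
$(T_i,D_i)_{i\le n}$ is determined by the input up to $\alpha_n$. Hence
this history and $(T_i,D_i)_{i>n}$ are conditionally independent given
$D_n$. We call this the Markov property.

Second, let $S_n$ be the total service time of all packets arriving in
$(\alpha_{n-1},\alpha_n]$. These are the packets served between
$\beta_{n-1}$ and $\beta_n$, and any idle time in that interval precedes
$\alpha_n$. Therefore
\begin{equation}
H_n\le S_n\le T_n\le S_n+G_n.
\label{eq:order}
\end{equation}

\section{Identification of the AoI Distribution}\label{sec:analysis}

Let $\phi(s)=s-\lambda^++\lambda^+f_{H^+}^*(s)$. This is an increasing
bijection of $[0,\infty)$, whose inverse we denote by $\psi$. We also
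put $\Lambda=\lambda+\lambda^+$ and
\begin{equation}
\chi(s)=s+\lambda-\phi(s)=\Lambda-\lambda^+f_{H^+}^*(s),
\qquad
b(s)=\frac{\lambda f_H^*(s)}{\chi(s)}.
\label{eq:chi-b}
\end{equation}
Conditioning on $G_n$ shows that $b=f_S^*$. In particular,
\begin{equation}
\lambda\E[S]=\rho+\rho^+,\qquad
\lambda\E[S^2]=\lambda\E[H^2]+\lambda^+\E[(H^+)^2]
+\frac{2\rho^+(\rho+\rho^+)}{\lambda}.
\label{eq:S-moments}
\end{equation}
We first recall how the system determines the AoI.

\begin{lemma}[{\cite[Theorem 1 and Corollary 1]{InoueTakine}}]
\label{lem:IT}
For every $M\in\cM$ and $s>0$,
\begin{equation}
f_A^*(s)=b(s)\left\{f_W^*(s)-(1-\rho-\rho^+)
+\frac{\lambda f_D^*(\psi(s+\lambda))}{\psi(s+\lambda)}\right\},
\label{eq:fA}
\end{equation}
where $f_W^*(s)=(1-\rho-\rho^+)s/\{\phi(s)-\lambda+\lambda f_H^*(s)\}$
and $f_D^*=f_W^*f_H^*$. If the service times have finite second moments,
then
\begin{equation}
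\E[A]=\frac{\lambda\E[H^2]+\lambda^+\E[(H^+)^2]}{2(1-\rho-\rho^+)}
+\E[H]+\frac{\rho^+}{\lambda}
+\frac{1-\rho-\rho^+}{\lambda f_H^*(\psi(\lambda))}.
\label{eq:EA}
\end{equation}
\end{lemma}

To describe the gaps, we define for $s>0$ and $\theta\ge0$
\begin{equation}
\xi(s)=\psi(s+\lambda)-s,\qquad
c(s)=\frac{s\,b(s)}{\psi(s+\lambda)},\qquad
w(s,\theta)=\frac{\chi(s+\theta)-\theta}{\lambda f_H^*(s+\theta)}.
\label{eq:xi-c-w}
\end{equation}

\begin{remark}\label{rem:basic}
We have $\chi(0)=\lambda$, $\chi(\infty)=\Lambda$, and
$\xi(s)=\chi(\psi(s+\lambda))$. If $\lambda^+>0$, then $\chi$ and $\xi$
are positive, bounded, continuous, and strictly increasing. If
$\lambda^+=0$, both are identically $\lambda$. The function $w(s,\cdot)$
is analytic on $(0,\infty)$. Its numerator equals
$s+\lambda-\phi(s+\theta)$, so its only zero is $\theta=\xi(s)$. Also,
$w(s,0)=1/b(s)$ and
\begin{equation}
w(s,\theta)\sim-\frac{\theta}{\lambda f_H^*(s+\theta)}\to-\infty,
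\qquad \theta\to\infty.
\label{eq:w-asym}
\end{equation}
\end{remark}

\begin{lemma}\label{lem:kernel}
For every $M\in\cM$, $s>0$, and $\theta,x\ge0$,
\begin{equation}
w(s,\theta)\,\E[e^{-sT_1-\theta D_1}\mid D_0=x]
=e^{-\theta x}-\frac{(s+\theta)e^{-\xi(s)x}}{\psi(s+\lambda)}.
\label{eq:kernel}
\end{equation}
In particular,
\begin{equation}
U_s(x):=\E[e^{-sT_1}\mid D_0=x]=b(s)-c(s)e^{-\xi(s)x}.
\label{eq:U}
\end{equation}
\end{lemma}
\begin{proof}
We adapt the computation of the peak AoI in \cite[Lemma 2]{InoueTakine}.
Let $V_y$ be the workload at time $y$ of an M/GI/1 queue fed only by the
other sources. For $u,\omega>0$, it satisfies \cite[p.~83]{Takagi91}
\[
\{\omega-\phi(u)\}\int_0^\infty\E[e^{-uV_y}\mid V_0=x]e^{-\omega y}\dd y
=e^{-ux}-\frac{ue^{-\psi(\omega)x}}{\psi(\omega)}.
\]
Given $D_0=x$ and $G_1=y$, the delay $D_1$ is distributed as the
independent sum $V_y+H$ with $V_0=x$, and $T_1=y+D_1-x$. With
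$u=s+\theta$, we thus have
\[
\E[e^{-sT_1-\theta D_1}\mid D_0=x]
=e^{sx}\lambda f_H^*(u)\int_0^\infty
\E[e^{-uV_y}\mid V_0=x]e^{-(s+\lambda)y}\dd y.
\]
Taking $\omega=s+\lambda$ gives (\ref{eq:kernel}), and then $\theta=0$
gives (\ref{eq:U}).
\end{proof}

The same exponential functions appear in (\ref{eq:kernel}) and
(\ref{eq:U}). Eliminating them gives an identity for two gaps.

\begin{lemma}\label{lem:identity}
Let $\lambda^+>0$, and let $s,t>0$ be distinct. For all $x\ge0$,
\begin{equation}
\E[e^{-sT_1-tT_2}\mid D_0=x]=p_0+p_1U_s(x)+p_2U_t(x),
\label{eq:identity}
\end{equation}
where the coefficients $p_i=p_i(s,t)$ are
\begin{equation}
\begin{gathered}
p_2=\frac{1}{w(s,\xi(t))},\qquad
p_1=b(t)-p_2\frac{\{s+\xi(t)\}c(t)}{s\,b(s)},\\
p_0=p_2\frac{t-s}{s}\{b(t)-c(t)\}.
\end{gathered}
\label{eq:p}
\end{equation}
Moreover,
\begin{equation}
b(s)b(t)=p_0+p_1b(s)+p_2b(t).
\label{eq:quadratic}
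\end{equation}
\end{lemma}
\begin{proof}
Since $\xi(t)\ne\xi(s)$, the coefficient $p_2$ is well defined. By the
Markov property and Lemma \ref{lem:kernel}, the left-hand side of
(\ref{eq:identity}) equals
\begin{align*}
&b(t)U_s(x)-c(t)\E[e^{-sT_1-\xi(t)D_1}\mid D_0=x]\\
&\quad=b(t)U_s(x)-p_2c(t)e^{-\xi(t)x}
+p_2\{s+\xi(t)\}c(t)\frac{e^{-\xi(s)x}}{\psi(s+\lambda)}\\
&\quad=b(t)U_s(x)-p_2\{b(t)-U_t(x)\}
+p_2\frac{\{s+\xi(t)\}c(t)}{s}\left\{1-\frac{U_s(x)}{b(s)}\right\}.
\end{align*}
Collecting terms and using $\xi(t)c(t)=t\{b(t)-c(t)\}$, we obtain
(\ref{eq:identity}). Finally, $p_0+p_2b(t)=p_2\{s+\xi(t)\}c(t)/s
=\{b(t)-p_1\}b(s)$, which is (\ref{eq:quadratic}).
\end{proof}

We will recover the coefficients $p_i$ from $P_M$, then $b$ from
(\ref{eq:quadratic}), and finally $\psi$ from $p_0/p_2$. The first two
steps could conceivably have more than one solution. The following
characterization of Burke type is used to exclude this in both.

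\begin{lemma}\label{lem:rigid}
Let $\lambda^+>0$. Suppose that for a non-empty open interval
$J\subset(0,\infty)$ and some real functions $g_1,g_2,\delta$,
\begin{equation}
w(s,\theta)=g_1(s)-(s+\theta)g_2(s)\delta(\theta),
\qquad s>0,\ \theta\in J.
\label{eq:separable}
\end{equation}
Then the system is of Burke type.
\end{lemma}
\begin{proof}
Since $w(s,\cdot)$ is analytic and non-constant, $g_2(s)\ne0$ for all
$s$. Solving (\ref{eq:separable}) for $\delta$ at $s=1$ extends $\delta$
analytically to $(0,\infty)$, and (\ref{eq:separable}) then holds for all
$s,\theta>0$.

Let $h$ be the smallest point in the support of $H$, and put
$r(u)=1/\{\lambda f_H^*(u)\}$. As $\theta\to\infty$, the distribution
$e^{-\theta x}\dd F_H(x)/f_H^*(\theta)$ converges weakly to the point mass
at $h$, so $r(s+\theta)/r(\theta)\to e^{sh}$. By (\ref{eq:w-asym}), we
also have $g_2(s)\delta(\theta)\sim r(s+\theta)$. It follows that
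$g_2(s)/g_2(1)=e^{(s-1)h}$. After rescaling $\delta$, we may assume that
$g_2(s)=e^{sh}$, and $g_1$ is then smooth. With $u=s+\theta$ and
$\epsilon(\theta)=e^{-\theta h}\delta(\theta)$, equation
(\ref{eq:separable}) becomes
\begin{equation}
\{\chi(u)-\theta\}r(u)=g_1(u-\theta)-ue^{uh}\epsilon(\theta),
\qquad 0<\theta<u.
\label{eq:ruled}
\end{equation}

The left-hand side is affine in $\theta$ for fixed $u$. Differentiating
twice in $\theta$, we get
\[
e^{-sh}g_1''(s)=(s+\theta)e^{\theta h}\epsilon''(\theta),
\qquad s,\theta>0.
\]
As an affine function of $s$, the right-hand side must have a slope and
an intercept that do not depend on $\theta$. Thus
$e^{\theta h}\epsilon''(\theta)$ and
$\theta e^{\theta h}\epsilon''(\theta)$ are both constant, which forces
$\epsilon''=0$ and $g_1''=0$.

Write $g_1(s)=a_0+a_1s$ and
$\epsilon(\theta)=\epsilon_0+\epsilon_1\theta$. Comparing coefficients in
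(\ref{eq:ruled}) yields
\[
r(u)=a_1+\epsilon_1ue^{uh},\qquad
\chi(u)r(u)=a_0+a_1u-\epsilon_0ue^{uh}.
\]
Letting $u\to0$ gives $a_1=1/\lambda$ and $a_0=1$. Since $r$ is
non-decreasing, $\epsilon_1\ge0$. If $\epsilon_1=0$, then $H=0$, $h=0$,
and $\chi$ is affine, contrary to Remark \ref{rem:basic}. Hence
$\epsilon_1>0$. Now
\[
\lambda^+f_{H^+}^*(u)r(u)=\{\Lambda-\chi(u)\}r(u)
=\frac{\lambda^+}{\lambda}-\frac{u}{\lambda}
+(\Lambda\epsilon_1+\epsilon_0)ue^{uh}.
\]
The left-hand side is positive, and it is $o(ue^{uh})$ as $u\to\infty$
because $H^+>0$. If $h>0$, this requires
$\Lambda\epsilon_1+\epsilon_0=0$, and the right-hand side is then negative
for large $u$. Therefore $h=0$, and the terms linear in $u$ must cancel.
We conclude that
$f_{H^+}^*(u)=1/\{\lambda r(u)\}=f_H^*(u)=1/(1+\lambda\epsilon_1u)$.
\end{proof}

Let $Z_1$ and $Z_2$ be bounded continuous functions of $(T_{-1},T_0)$,
and define
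\[
\Gamma(s,t)=
\begin{pmatrix}
\Cov(Z_1,e^{-sT_1}) & \Cov(Z_1,e^{-tT_1})\\
\Cov(Z_2,e^{-sT_1}) & \Cov(Z_2,e^{-tT_1})
\end{pmatrix}.
\]
For any bounded function $Z$ of $(T_{-1},T_0)$, the Markov property and
(\ref{eq:U}) give
\begin{equation}
\Cov(Z,e^{-sT_1})=-c(s)\Cov(Z,e^{-\xi(s)D_0}).
\label{eq:cov}
\end{equation}
In particular, $\Gamma(s,t)$ is singular if $s=t$ or $\lambda^+=0$.
Otherwise, the Markov property and (\ref{eq:identity}) give
\begin{equation}
\begin{gathered}
\Gamma(s,t)\begin{pmatrix}p_1\\p_2\end{pmatrix}
=\begin{pmatrix}\Cov(Z_1,e^{-sT_1-tT_2})\\
\Cov(Z_2,e^{-sT_1-tT_2})\end{pmatrix},\\
p_0=\E[e^{-sT_1-tT_2}]-p_1f_T^*(s)-p_2f_T^*(t).
\end{gathered}
\label{eq:linear}
\end{equation}
Apart from the unknowns $p_i$, every quantity in (\ref{eq:linear}) is a
weakly continuous function of $P_M$. The next lemma, proved in the
appendix, shows that these equations can be solved.

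\begin{lemma}\label{lem:rank}
Suppose that $\lambda^+>0$ and that the system is not of Burke type. Then
$T_0$ and $T_1$ are not independent. Furthermore, $Z_1$ and $Z_2$ can be
chosen so that $\Gamma(s,t)$ is invertible on an open dense set
$\cO\subset(0,\infty)^2$.
\end{lemma}

We now carry out the recovery, in a form that also gives continuity. A
subscript $j$ marks the quantities of a system $M_j$, and $\E_j$ denotes
expectation in that system.

\begin{theorem}\label{thm:cont}
Suppose that $M\in\cM$ has $\lambda^+>0$ and is not of Burke type. Let
$M_1,M_2,\ldots$ be any systems in $\cM$ such that $P_{M_j}\to P_M$
weakly. Then $\lambda_j\to\lambda$, $\rho_j\to\rho$,
$\rho_j^+\to\rho^+$, and
\[
f_{H,j}^*(s)\to f_H^*(s),\qquad
\phi_j(s)\to\phi(s),\qquad
f_{A,j}^*(s)\to f_A^*(s),\qquad s>0.
\]
If in addition $\E_j[T^2]\to\E[T^2]<\infty$, then $\E_j[A]\to\E[A]$.
\end{theorem}
\begin{proof}
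\emph{Step 1: the coefficients.}
Choose $Z_1$, $Z_2$, and $\cO$ for $M$ by Lemma \ref{lem:rank}, and use
the same two functions in every $M_j$. For $(s,t)\in\cO$ we have
$\Gamma_j(s,t)\to\Gamma(s,t)$, so $\Gamma_j(s,t)$ is invertible for large
$j$. Hence $\lambda_j^+>0$ for large $j$, and (\ref{eq:linear}) implies
\begin{equation}
p_{i,j}(s,t)\to p_i(s,t),\qquad i=0,1,2,\quad (s,t)\in\cO.
\label{eq:p-conv}
\end{equation}

\emph{Step 2: the function $b$.}
By (\ref{eq:order}), the distributions of $S$ in the systems $M_j$ are
tight. Let $\hat b$ be the LST of any subsequential weak limit. It is
positive and continuous. Passing to the limit in (\ref{eq:quadratic}) for
$M_j$, we find
\[
\hat b(s)\hat b(t)=p_0+p_1\hat b(s)+p_2\hat b(t),\qquad (s,t)\in\cO.
\]
Put $\Delta=\hat b-b$ and subtract (\ref{eq:quadratic}) for $M$. This gives
$\Delta(t)\{\hat b(s)-p_2\}+\Delta(s)\{b(t)-p_1\}=0$, or by (\ref{eq:p}),
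\[
\Delta(t)\{\hat b(s)w(s,\xi(t))-1\}
+\{s+\xi(t)\}\frac{c(t)\Delta(s)}{s\,b(s)}=0.
\]
By continuity, this holds for all $s,t>0$. If $\Delta$ is not identically
zero, it has no zero on some open interval $I$, and
\[
w(s,\xi(t))=\frac{1}{\hat b(s)}
-\{s+\xi(t)\}\cdot\frac{\Delta(s)}{s\,b(s)\hat b(s)}
\cdot\frac{c(t)}{\Delta(t)},\qquad s>0,\ t\in I.
\]
Since $\xi$ is continuous and strictly increasing, this is
(\ref{eq:separable}) with $J=\xi(I)$. Lemma \ref{lem:rigid} would then
make $M$ of Burke type. Thus $\hat b=b$, and $b_j\to b$ pointwise along
the whole sequence.

\emph{Step 3: the unseen traffic.}
Let $(s,t)\in\cO$. By (\ref{eq:p}) and (\ref{eq:p-conv}),
\[
c_j(t)=b_j(t)-\frac{s}{t-s}\cdot\frac{p_{0,j}(s,t)}{p_{2,j}(s,t)}
\to c(t)>0.
\]
It follows that $u_j:=\psi_j(t+\lambda_j)=t\,b_j(t)/c_j(t)$ converges to
$u:=\psi(t+\lambda)$, and that
\[
\chi_j(u_j)=u_j-t\to u-t=\chi(u).
\]
Each $\chi_j$ is holomorphic in $\{\mathrm{Re}\,z>0\}$ and continuous up
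to the boundary, with $|\chi_j'(z)|\le\rho_j^+<1$. Hence
$\chi_j(u)\to\chi(u)$, and the sequence $(\chi_j)$ is locally bounded. As
$(s,t)$ varies in $\cO$, the points $u$ cover an interval. Vitali's
theorem therefore gives $\chi_j\to\chi$ throughout the open half-plane.
The uniform Lipschitz bound extends this convergence to $z=0$, so
$\lambda_j=\chi_j(0)\to\lambda$. From (\ref{eq:chi-b}) we now obtain
$\phi_j\to\phi$ and $f_{H,j}^*=b_j\chi_j/\lambda_j\to f_H^*$.

\emph{Step 4: the AoI.}
The distributions of $T$ converge weakly and their means $1/\lambda_j$
converge to $\E[T]$, so they are uniformly integrable. By
(\ref{eq:order}), the same is true of $H$ and $S$. Thus
$\E_j[H]\to\E[H]$ and $\E_j[S]\to\E[S]$, and (\ref{eq:S-moments}) gives
$\rho_j\to\rho$ and $\rho_j^+\to\rho^+$.

Consequently, $\psi_j$, $f_{H,j}^*$, $f_{W,j}^*$, and $f_{D,j}^*$ converge
pointwise on $(0,\infty)$ to their counterparts in $M$. The convergence
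is locally uniform, since these functions are monotone with continuous
limits. Equation (\ref{eq:fA}) yields $f_{A,j}^*\to f_A^*$.

Finally, if $\E_j[T^2]\to\E[T^2]<\infty$, the same uniform integrability
argument gives $\E_j[S^2]\to\E[S^2]<\infty$. By (\ref{eq:S-moments}),
every term of (\ref{eq:EA}) converges.
\end{proof}

This leads to the answer to our question.

\begin{theorem}\label{thm:main}
For $M\in\cM$ with $\lambda^+>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $M$ is not of Burke type.
\item[(b)] Two consecutive gaps are not independent.
\item[(c)] $M$ is the only system in $\cM$ with four-gap distribution
$P_M$.
\item[(d)] Every system in $\cM$ whose gap sequence has the same
distribution as that of $M$ also has the same AoI distribution.
\end{itemize}
If $M$ is of Burke type, then every number in $(1/\lambda,\infty)$ is the
mean AoI of a system whose gap sequence has the same distribution as that
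of $M$.
\end{theorem}
\begin{proof}
Assume (a). Lemma \ref{lem:rank} gives (b). If $P_{M'}=P_M$, we apply
Theorem \ref{thm:cont} to the constant sequence $M_j=M'$ and find that
$M'$ and $M$ have the same $\lambda$, $F_H$, and $\phi$. The function
$s-\phi(s)=\lambda^+\{1-f_{H^+}^*(s)\}$ tends to $\lambda^+$ as
$s\to\infty$, so it determines $\lambda^+$ and $F_{H^+}$. This proves (c),
and (c) implies (d) by Lemma \ref{lem:IT}.

Now let $M$ be of Burke type with service rate $\mu>\Lambda$. The queue
is then an M/M/1 queue whose customers carry i.i.d.\ source labels,
independent of the queueing process. Its departures are Poisson with rate
$\Lambda$ \cite{Burke56}, so those of source $0$ are Poisson with rate
$\lambda$, whatever the value of $\mu$. The mean AoI (\ref{eq:EA}) is
continuous in $\mu$ and tends to infinity as $\mu\downarrow\Lambda$. Since
$\psi(\lambda)\le\Lambda$, it tends to $1/\lambda$ as $\mu\to\infty$. This
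proves the last assertion and shows that (b), (c), and (d) all fail.
\end{proof}

For $K=2$, statement (c) together with Lemma \ref{lem:IT} says that
monitor $0$ can also determine the AoI distribution of monitor $1$,
provided that the latter's packets have positive service times. It does
so without seeing any of those packets.

Theorem \ref{thm:cont} also turns identification into estimation. Let $d$
be the Prokhorov metric on distributions on $[0,\infty)^4$. By
separability, we can fix a sequence of systems whose four-gap
distributions are dense in $\{P_{M'}:M'\in\cM\}$. Let $\hat P_n$ be the
empirical distribution of $(T_i,\ldots,T_{i+3})$, $i=1,\ldots,n$. We
define $\hat M_n$ as the first system in the sequence that satisfies
\[
d(P_{\hat M_n},\hat P_n)\le\inf_{M'\in\cM}d(P_{M'},\hat P_n)+\frac1n,
\]
and $\hat F_n$ as its AoI distribution function, given by (\ref{eq:fA}).

\begin{corollary}\label{cor:est}
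Suppose that $\lambda^+>0$ and that $M$ is not of Burke type. Then
\[
\sup_{x\ge0}|\hat F_n(x)-F_A(x)|\to0\qquad\text{almost surely}.
\]
Suppose further that the service times have finite second moments. If
$\hat M_n$ is constructed within the class of such systems, with $d$ the
Wasserstein metric of order $2$, then the mean of $\hat F_n$ also
converges to $\E[A]$ almost surely.
\end{corollary}
\begin{proof}
The ergodic theorem gives $d(\hat P_n,P_M)\to0$ almost surely. In the
second case we use that $\E[T^2]<\infty$ by (\ref{eq:order}) and
(\ref{eq:S-moments}), and that Wasserstein convergence of order $2$ is
equivalent to weak convergence together with convergence of second
moments. In either case,
\[
d(P_{\hat M_n},P_M)\le2d(\hat P_n,P_M)+1/n\to0,
\]
so Theorem \ref{thm:cont} applies on almost every sample path. The
resulting weak convergence of $\hat F_n$ is uniform because $F_A$ is
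continuous \cite{Inoue19}.
\end{proof}

\begin{remark}\label{rem:one}
The distribution of a single gap may fail even to show that other sources
exist. Take any system with $\lambda^+>0$ in which $H$ has a density
between $C_1e^{-\nu x}$ and $C_2e^{-\nu x}$, where $C_1>0$ and
$0<\nu<\lambda$. A suitable mixture of two exponential distributions is an
example. For $0<\sigma<1$, let $X$ be an independent exponential variable
with mean $\sigma/\lambda$. The density of $H+X$ is at most
$C_2e^{-\nu x}\E[e^{\nu X}]$, and hence at most
$C:=C_2\lambda/\{C_1(\lambda-\nu)\}$ times that of $H$. Since $T_1-H_1$ is
independent of $H_1$, the distribution of $T+X$ is at most $C$ times that
of $T$. For $\sigma\ge1-1/C$, it follows that
\[
f_T^*(s)\frac{\lambda+s}{\lambda+\sigma s}
=\frac{f_T^*(s)-(1-\sigma)f_{T+X}^*(s)}{\sigma}
\]
is the LST of a probability distribution with mean $\sigma/\lambda$.

Use this as the service time distribution of a single-source system with
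rate $\lambda$. The delay LST of that system equals $1-\sigma$ at
$s=\lambda$. By (\ref{eq:U}), its gap LST is its service time LST
multiplied by $(\lambda+\sigma s)/(\lambda+s)$, which is exactly
$f_T^*(s)$. Its mean AoI, however, is at least
$\sigma^2/\{2\lambda(1-\sigma)\}$, and this is unbounded as
$\sigma\uparrow1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined when reception times reveal the AoI distribution in a
stable multi-source FCFS M/GI/1 queue with competing traffic. By Theorem
\ref{thm:main}, they do so exactly when the service times do not all
follow one exponential distribution. The joint distribution of four
consecutive gaps then determines the whole system, up to the merging of
the unseen sources, and Corollary \ref{cor:est} gives a consistent
estimator that uses no timestamps. One gap is insufficient in general,
and we do not know whether two or three always suffice. Our estimator
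establishes consistency only; convergence rates and efficient computation
remain open.

\appendix

We prove Lemma \ref{lem:rank}. If $v$ is the LST of a finite signed
measure $m$ on $[0,\infty)$, define
\[
(\cK_sv)(\theta)=\int\E[e^{-sT_1-\theta D_1}\mid D_0=x]\,m(\dd x),
\qquad s>0.
\]
This is again such an LST, and Lemma \ref{lem:kernel} reads
\begin{equation}
w(s,\theta)(\cK_sv)(\theta)
=v(\theta)-(s+\theta)\frac{v(\xi(s))}{\psi(s+\lambda)}.
\label{eq:operator}
\end{equation}
By stationarity and the Markov property,
\[
(\cK_sf_D^*)(\theta)=\E[e^{-sT_0}e^{-\theta D_0}],\qquad
(\cK_s\cK_tf_D^*)(\theta)=\E[e^{-tT_{-1}-sT_0}e^{-\theta D_0}].
\]
Let $\cE_1$ be the linear span of $f_D^*$ and all $\cK_sf_D^*$. Let
$\cE_2$ be the span of $\cE_1$ and all $\cK_s\cK_tf_D^*$, so that
$\cK_s\cE_1\subset\cE_2$. Taking $v=f_D^*$ in (\ref{eq:operator}), we have
\begin{equation}
w(s,\theta)\frac{(\cK_sf_D^*)(\theta)}{f_D^*(\theta)}
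=1-\frac{(s+\theta)\kappa(s)}{f_D^*(\theta)},
\qquad
\kappa(s):=\frac{f_D^*(\xi(s))}{\psi(s+\lambda)}>0.
\label{eq:operator-D}
\end{equation}

We first show that $\dim\cE_1\ge2$. Otherwise $\cK_sf_D^*$ is a multiple
of $f_D^*$, and setting $\theta=0$ shows that the factor is $f_T^*(s)>0$.
Dividing (\ref{eq:operator-D}) by this factor gives an identity of the
form (\ref{eq:separable}), which Lemma \ref{lem:rigid} excludes.

If $T_0$ and $T_1$ were independent, (\ref{eq:cov}) would give
$\Cov(e^{-sT_0},e^{-\theta D_0})=0$ for all $s>0$ and all $\theta$ in the
range of $\xi$. By analyticity this would hold for all $\theta>0$, so that
$\dim\cE_1=1$. This proves the first assertion of the lemma.

We next show that $\dim\cE_2\ge3$. Suppose not. Then $\cE_1=\cE_2$ is
two-dimensional and invariant under every $\cK_s$. Write a basis as
$f_D^*$ and $\tau f_D^*$, where $\tau$ is analytic and non-constant on
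$(0,\infty)$. The identities below are between quotients of analytic
functions of $\theta$.

For each $s>0$, there is a non-zero $v\in\cE_1$ with $v(\xi(s))=0$. By
(\ref{eq:operator}), $w(s,\cdot)=v/\cK_sv$. Both $v$ and $\cK_sv$ lie in
$\cE_1$, so $w(s,\cdot)$ is a ratio of two affine functions of $\tau$. As
$w(s,\cdot)$ is not constant, this ratio is an invertible M\"obius
transformation. Consequently, $\tau$ and all the functions $w(s,\cdot)$
are M\"obius transformations of $w_1:=w(1,\cdot)$.

The left-hand side of (\ref{eq:operator-D}) is therefore a rational
function of $w_1(\theta)$, and so is $(s+\theta)/f_D^*(\theta)$. Dividing
the case $s=2$ by the case $s=1$ shows that $(2+\theta)/(1+\theta)$ is a
rational function of $w_1(\theta)$. Hence $\theta=R(w_1(\theta))$ for some
rational function $R$. Since $w_1(\theta)\to-\infty$ as $\theta\to\infty$,
the function $R$ has a pole at infinity, and thus
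$|w_1(\theta)|=O(\theta)$. Comparison with (\ref{eq:w-asym}) yields
\[
q:=\Pr(H=0)=\lim_{u\to\infty}f_H^*(u)>0.
\]

Equation (\ref{eq:w-asym}) now gives $w(s,\theta)/w_1(\theta)\to1$ as
$\theta\to\infty$. The M\"obius transformation that takes $w_1$ to
$w(s,\cdot)$ must then be a translation. In other words,
$w(s,\theta)-w(s,\theta')$ does not depend on $s$. Since
$w(s,\theta)\to(\Lambda-\theta)/(\lambda q)$ as $s\to\infty$, this
difference equals $(\theta'-\theta)/(\lambda q)$. So
$w(s,\theta)=B(s)-\theta/(\lambda q)$ for a smooth function $B$, that is,
\begin{equation}
\frac{\chi(u)-\theta}{\lambda f_H^*(u)}
=B(u-\theta)-\frac{\theta}{\lambda q},\qquad 0<\theta<u.
\label{eq:translation}
\end{equation}
Differentiating in $\theta$, we obtain
\[
\frac{1}{\lambda f_H^*(u)}=B'(s)+\frac{1}{\lambda q},\qquad 0<s<u.
\]
Thus $f_H^*$ is constant, so that $f_H^*=q=1$ and $B'=0$. By
(\ref{eq:translation}), $\chi$ is then constant, which contradicts
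$\lambda^+>0$. Hence $\dim\cE_2\ge3$.

We can therefore choose $Z_1$ and $Z_2$ among the variables $e^{-sT_0}$
and $e^{-tT_{-1}-sT_0}$ so that $f_D^*(\theta)$,
$\E[Z_1e^{-\theta D_0}]$, and $\E[Z_2e^{-\theta D_0}]$ are linearly
independent functions of $\theta$. The functions
$y_i(\theta)=\Cov(Z_i,e^{-\theta D_0})$, $i=1,2$, are then linearly
independent as well. It follows that
\[
Y(\theta,\theta')=y_1(\theta)y_2(\theta')-y_1(\theta')y_2(\theta)
\]
is analytic and not identically zero on $(0,\infty)^2$, so its zero set is
closed and has empty interior. By (\ref{eq:cov}),
\[
\det\Gamma(s,t)=c(s)c(t)\,Y(\xi(s),\xi(t)).
\]
Since $c>0$ and $\xi$ is a homeomorphism of $(0,\infty)$ onto an open
interval, the set $\cO$ on which this determinant is non-zero is open and
dense. \qed

\end{document}
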